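# Virtual Users Are Nearly Optimal for Demand Private Coded Caching with Uncoded Placement and a Known Library

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath obtained a demand private caching scheme for $N$ files, $K$ users and cache size $M$ from a non-private scheme for $NK$ virtual users, and proved it optimal within a factor of 8 or 4 in part of the parameter range. The scheme has uncoded placement and short independent keys, and it is private even against a user who knows all the files. We show that no scheme with these properties, whatever its delivery, lowers the rate by more than $6/(K-1)$ files or by more than a factor of $1+9/(K-1)$. This holds for all $N,K\ge2$ and all $M$. In the same class, the scheme is exactly optimal for two files, and the cut-set bound is attainable if and only if $M\ge N-N/(2K)$. We then relax the placement, keeping short keys and the same privacy condition. With correlated keys, the scheme remains asymptotically optimal when $N\to\infty$ and $M=o(N)$. Coding within each file gains at most a factor of 2. Hence the unbounded gain of the privacy key scheme of Yan and Tuninetti requires coding across files.

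## I. Introduction

In coded caching [1], a server with $N$ files serves $K$ users over a broadcast link, and each user has a cache of $M$ files that is filled before the demands are known. The placement is called uncoded if the caches hold plain bits of the files. Without privacy, the best rate under uncoded placement is known exactly [2], [3], and coded placement improves on it by a factor of at most about 2 [4].

Kamath [5] and Wan and Caire [6] added the requirement that a user learn nothing about the other demands. Both hide the real users among $NK$ virtual users. Kamath applies the scheme of [3] to the virtual users. The resulting rate is optimal within a factor of 8 for $N\le K$, and within a factor of 4 for $N>K$ and $M\ge N/K$. It meets the cut-set bound for $M\ge N-1/K$. These guarantees come from converses that ignore privacy, so they do not tell us whether the cost of $NK$ virtual users is necessary.

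Later work uses two privacy conditions. In the weaker one, which is the definition in [5], a user sees only its cache, its demand and the broadcast. Under this condition the trade-off is known for two users [7], [8], within a factor of 3 for $N>K$ [8], and in certain ranges of small and large caches [9], [10]. In the stronger condition the user may also know the library. The privacy proof in [5] establishes this stronger property. Yan and Tuninetti [11] adopted it, together with collusion, and gave an order optimal scheme that caches random linear combinations of the files. The closest converse for uncoded placement is due to Wan, Sun, Ji, Tuninetti and Caire [12]. It concerns device-to-device networks and gives constant multiplicative gaps. We know of no earlier private counterpart of [2], [3] for the shared link.

In this paper we prove such a counterpart under the stronger privacy condition, with keys of negligible size. For uncoded placement and independent keys, Kamath's rate is optimal up to an additive $6/(K-1)$ (Theorem 1). The guarantee is uniform in $N$ and $M$, although the rate can be as large as $N$, and it covers the range $N>K$, $M<N/K$ omitted in [5]. Theorem 2 gives exact results in the same class. Theorem 3 treats correlated keys, and Theorem 4 treats placements that encode each file separately.

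The proofs start from two known ideas. Privacy forces one broadcast to serve a hypothetical user for every file, as in the single-server retrieval converse of Kadhe et al. [13] and in [12]. These users can be arranged in a random order and subjected to the acyclic index coding bound, as in [2], [3]. The new difficulty is that the scheme controls how the caches of the hypothetical users depend on one another. We show that, for independent keys, every possible dependence leaves the bound within $O(1/K)$ of Kamath's formula.

Section II defines the problem and Section III states the results. They are proved in Section IV, with one estimate deferred to the Appendix. Section V compares them with earlier work.

## II. Problem formulation and definitions

Throughout, $N,K\ge2$, $M\in[0,N]$ and $\mu=M/N$. The library $\overline W=(W_1,\dots,W_N)$ consists of independent uniform files of $F$ bits. The demands $\overline D=(D_1,\dots,D_K)$ are independent and uniform on $[N]=\{1,\dots,N\}$. User $k$ shares a key $S_k$ with the server, and $\overline S=(S_1,\dots,S_K)$. The vectors $\overline W,\overline D,\overline S$ are mutually independent.

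User $k$ holds $Z_k=(C_k(S_k,\overline W),S_k)$, where the first component has at most $MF$ bits. The server broadcasts a message $X$ of $RF$ bits, which is an arbitrary, possibly randomized, function of $(\overline W,\overline D,\overline S)$. Write $\overline D_{\tilde k}$ for the demands of the users other than $k$. For every $k$ we require

$$H(W_{D_k}\mid Z_k,X,D_k)=0, \tag{1}$$

$$I(\overline D_{\tilde k};\,Z_k,X,D_k,\overline W)=0. \tag{2}$$

Condition (2) is the one proved in [5, Lemma 1]. No privacy against coalitions is required.

A pair $(M,R)$ is achievable if there are such schemes with $F\to\infty$, rates tending to at most $R$, and $H(\overline S)=o(F)$. The last requirement reflects the fact that keys are not charged to the cache.

**Definition 1.** The placement is *uncoded* if $C_k(s,\overline W)$ lists the library bits in a set of positions $B_k(s)\subseteq[N]\times[F]$. It is *file-by-file* if $C_k(s,\overline W)$ is a concatenation of strings $C_{k,n}(s,W_n)$, $n\in[N]$, whose lengths depend only on $(k,n,s)$. We denote the infimum of the achievable rates by

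- $R_{\rm ind}(M)$ for uncoded placement with independent keys $S_1,\dots,S_K$, as in [5];
- $R_{\rm unc}(M)$ for uncoded placement with arbitrarily correlated keys;
- $R_{\rm file}(M)$ for file-by-file placement with arbitrarily correlated keys.

**Definition 2.** Let $R_V(M)=R_V(N,K,M)$ be the piecewise linear function whose value at $M=j/K$, for $j=0,\dots,NK$, is

$$\frac{\binom{NK}{j+1}-\binom{NK-N}{j+1}}{\binom{NK}{j}}=\sum_{i=1}^N P_i(j),\qquad P_i(j)=\frac{\binom{NK-i}{j}}{\binom{NK}{j}}=\frac{\binom{NK-j}{i}}{\binom{NK}{i}}. \tag{3}$$

By [5, Theorem 1 and Lemma 1] and memory sharing, $R_V(M)$ is achievable under (1) and (2) with uncoded placement and independent keys. Thus

$$R_{\rm file}\le R_{\rm unc}\le R_{\rm ind}\le R_V. \tag{4}$$

Each $P_i(j)$ is convex in $j$, so $R_V$ is convex. For integers $j\ge0$ put

$$\psi(j)=\int_0^1(1-x/K)^j\,dx=\frac{K\left(1-(1-1/K)^{j+1}\right)}{j+1}.$$

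Extend $\psi$ to $[0,\infty)$ by linear interpolation. It is convex and decreasing. We will use the bounds

$$R_V(M)\le\sum_{i=1}^N(1-\mu)^i,\qquad R_V(M)\le N\psi(KM). \tag{5}$$

For the first, write $KM=j+\theta$ with $j<NK$ and $0\le\theta\le1$. The interpolated value of $P_i$ is $P_i(j)\left(1-\frac{\theta i}{NK-j}\right)$. This is at most $(1-\mu)^i$, by $P_i(j)\le(1-\frac{j}{NK})^i$ and Bernoulli's inequality. The second bound follows from $P_i(j)\le(1-\frac{i}{NK})^j$ by comparing the sum over $i$ with an integral.

**Remark 1.** Suppose that $X$ consists of a header, generated without looking at the files, and a payload determined by the header and the files. For such schemes, (2) is equivalent to the weaker condition obtained by deleting $\overline W$ from it. Indeed, the library is independent of the keys, demands and header, and $(Z_k,X)$ is a function of $S_k$, the header and the library. For general schemes the two conditions differ; see Section V.

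## III. Main results

We begin with the smallest case, which shows how privacy enters.

**Example 1.** Let $N=K=2$, with uncoded placement and independent keys. Let $h_k$ be the probability that user $k$ does not store a given bit. The broadcast must let one hypothetical user decode one file and another decode the second file. It must therefore carry the bits of the first file missed by the first user, and the bits of the second file missed by both.

If these are the two real users, the bit is missed by both with probability $h_1h_2$. By privacy, they may also be two versions of user $k$ with different keys. The bit is then missed by both with probability at least $(2h_k-1)^+$. Give the first choice weight $2/3$, and each of the other two weight $1/6$. The weighted probability is at least

$$\frac{4h_1h_2+(2h_1-1)^++(2h_2-1)^+}{6}\ge\frac{2h_1+2h_2-1}{6}.$$

Averaging over the bits and over the order of the files gives $R\ge(9-5M)/6$. This is $R_V(M)$ for $1\le M\le3/2$.

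For general $N$ and $K$, we recover $R_V$ up to a small additive term.

**Theorem 1.** *For uncoded placement with independent keys, and for all $N,K\ge2$ and $M\in[0,N]$,*

$$R_V(M)-\frac{\min\{6,\;9(1-\mu)\}}{K-1}\le R_{\rm ind}(M)\le R_V(M).$$

*In particular, $R_V(M)\le\left(1+\frac9{K-1}\right)R_{\rm ind}(M)$.*

The next theorem gives two exact results. The second determines how far the optimality range $M\ge N-1/K$ of [5] can be extended within the same class.

**Theorem 2.** *For uncoded placement with independent keys, the following hold.*

1. *If $N=2$, then $R_{\rm ind}(M)=R_V(M)$ for all $K$ and $M$.*
2. *For all $N$ and $K$, we have $R_{\rm ind}(M)=1-M/N$ if and only if $M\ge N-N/(2K)$.*

When the cache is a small fraction of the library, correlating the keys does not change the leading term.

**Theorem 3.** *For uncoded placement with arbitrarily correlated keys,*

$$R_{\rm unc}(M)\ge\frac{N(1-\mu)^2}{M+1}, \tag{6}$$

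$$R_{\rm unc}(M)\ge R_V(M)-1-M\left(2+\sqrt{2N\ln N}\right). \tag{7}$$

*Consequently, $R_{\rm unc}(M)/R_V(M)\to1$ whenever $N\to\infty$ and $M/N\to0$, uniformly in $K$.*

For fixed $K$ and $j$, the sum in (3) divided by $N$ tends to $\psi(j)$. We therefore obtain the exact large-library trade-off.

**Corollary 1.** *For fixed $K$ and $M$,*

$$\lim_{N\to\infty}\frac{R_{\rm unc}(M)}N=\lim_{N\to\infty}\frac{R_{\rm ind}(M)}N=\psi(KM).$$

For example, two users with caches of one file need rate $(7/12+o(1))N$ under uncoded placement. Finally, we allow arbitrary coding within each file.

**Theorem 4.** *For file-by-file placement with arbitrarily correlated keys,*

$$R_{\rm file}(M)\ge\sum_{i=1}^N(1-i\mu)^+\ge\frac12R_V(M).$$

*Moreover, $R_{\rm file}(M)=R_V(M)$ for $M\le1/K$.*

The privacy key scheme [11, Theorem 1] satisfies (2) and has rate at most $K$ at $M=1$. This gives the following separation.

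**Corollary 2.** *Under (2), at $M=1$, every file-by-file scheme has rate at least $(N-1)/2$. Coding across files therefore gains a factor of at least $(N-1)/(2K)$.*

## IV. Proofs of the results

### A. Candidates and chains

Put $Y=(\overline W,X)$. By (2), the law of $(Y,S_k)$ given $\overline D=\overline d$ depends only on $d_k$. Applying this to two different users shows that the law of $Y$ does not depend on $\overline d$ at all. We may therefore draw $Y$ once, and then draw keys from their conditional law given $Y$ and any demand vector we choose. The drawn keys have the same marginal law as the true keys.

A *candidate for file $m$* is a random pair $(k,s)$ such that, given $k$, the pair $(Y,s)$ has the law of $(Y,S_k)$ given $D_k=m$. Its cache is $C_k(s,\overline W)$. By (1), $W_m$ can be decoded from $X$, the pair $(k,s)$ and this cache.

A *chain* is a list of distinct files $m_1,\dots,m_t$, drawn independently of $Y$, together with a candidate for each. Let $\mathcal C$ denote the list of these file indices, user indices and keys. Then

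$$H(\mathcal C)\le N\left(\log N+\log K+H(\overline S)\right)=o(F).$$

**Lemma 1.** *Let the placement be uncoded. Let $A$ be the set of positions that, for some $i$, lie in file $m_i$ and are stored by none of the first $i$ candidates. Then $RF\ge\mathbb E|A|-o(F)$.*

*Proof.* Suppose that $X$, $\mathcal C$ and all bits outside $A$ are given. We decode $W_{m_1},W_{m_2},\dots$ in turn. A bit stored by the $i$-th candidate either belongs to one of the files $m_1,\dots,m_{i-1}$ or lies outside $A$. So its cache is available when needed, and the whole library is recovered. Since $A$ is determined by $\mathcal C$,

$$NF\le RF+H(\mathcal C)+(NF-\mathbb E|A|).\qquad\blacksquare$$

For uncoded placement, enlarge every $B_k(s)$ to exactly $\lfloor MF\rfloor$ positions. This preserves (1) and (2). For a position $b$, define

$$p_{b,k}=\Pr(b\in B_k(S_k)),\qquad p_b=\frac1K\sum_kp_{b,k}.$$

The average of $p_b$ over the $NF$ positions tends to $\mu$. Lemma 1 and Jensen's inequality give the following rule for any continuous convex function $\beta$:

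$$\text{if } N\Pr(b\in A)\ge\beta(p_b)\text{ for every }b,\quad\text{then }R\ge\beta(\mu)-o(1). \tag{8}$$

For instance, a chain with one uniformly chosen file and user gives the cut-set bound $R\ge1-\mu$.

The *standard chain* is constructed as follows.

1. For each $m\in[N]$, draw a vector $\overline S^{(m)}$ from the law of $\overline S$ given $Y$ and $\overline D=(m,\dots,m)$. The draws are conditionally independent given $Y$.
2. Choose users $k_m$ independently and uniformly. The candidate for file $m$ is $(k_m,S^{(m)}_{k_m})$.
3. Order the files by independent uniform arrival times in $[0,1]$.

Fix a position $b$ in file $n$. Let $y_m$ be the fraction of users $k$ with $b\in B_k(S_k^{(m)})$, so that $\mathbb Ey_m=p_b$. Conditioning on the arrival time $x$ of file $n$ gives

$$\Pr(b\in A)=\mathbb E\left[(1-y_n)\,g_n(y)\right],\qquad g_n(y)=\int_0^1\prod_{m\ne n}(1-xy_m)\,dx. \tag{9}$$

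### B. Proof of Theorem 1

If the keys are independent, each $Ky_m$ is a sum of independent Bernoulli variables with means $p_{b,1},\dots,p_{b,K}$. The variables $y_1,\dots,y_N$ may depend on each other through $Y$. The following estimate holds for every such dependence.

**Lemma 2.** *Let $y_1,\dots,y_N$ be arbitrarily dependent. Suppose that each is distributed as the average of $K$ independent Bernoulli variables with means $p_1,\dots,p_K$, and let $p=\frac1K\sum_kp_k$. Then*

$$N\,\mathbb E\left[(1-y_N)\,g_N(y)\right]\ge R_V(Np)-\frac{\min\{6,\;9(1-p)\}}{K-1}.$$

The proof is in the Appendix. The right side is convex in $p$, so (8) and (9) give the lower bound of the theorem. The upper bound is (4). The multiplicative statement follows from $R_{\rm ind}\ge1-\mu$. $\blacksquare$

### C. Proof of Theorem 2

We first prove that, for every $N$,

$$R_{\rm ind}(M)\ge R_V(2,K,2\mu). \tag{10}$$

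Choose an ordered pair $(m_1,m_2)$ of distinct files uniformly, and form a chain in one of two ways.

- With probability $1/(2K-1)$, choose a uniform user $k$. For $i=1,2$, draw a key from the law of $S_k$ given $Y$ and $D_k=m_i$.
- Otherwise, choose a uniform ordered pair $(k,l)$ of distinct users. Draw their keys jointly, given $Y$ and a demand vector with $d_k=m_1$ and $d_l=m_2$.

Fix $b$ and write $h_k=1-p_{b,k}$. In the first case both candidates miss $b$ with probability at least $(2h_k-1)^+$, by the union bound. In the second case the probability is $h_kh_l$, since the keys are independent. Hence

$$N\Pr(b\in A)\ge\frac1K\sum_kh_k+\frac{\sum_k(2h_k-1)^++4\sum_{k<l}h_kh_l}{\binom{2K}2}.$$

Let $\xi_1,\dots,\xi_K$ be independent, where $\xi_k$ has mean $2h_k$ and takes values in $\{\lfloor2h_k\rfloor,\lceil2h_k\rceil\}$. Then $\mathbb E\binom{\xi_k}2=(2h_k-1)^+$. With $\xi=\sum_k\xi_k$, the right side above equals

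$$\mathbb E\left[\frac{\xi}{2K}+\frac{\binom\xi2}{\binom{2K}2}\right]=\mathbb E\,R_V\!\left(2,K,\frac{2K-\xi}K\right)\ge R_V(2,K,2p_b).$$

Here we used (3) and convexity. Now (8) gives (10).

*Proof of part 1).* Take $N=2$ in (10) and use (4).

*Proof of part 2).* The quantity $R_V(2,K,2\mu)-(1-\mu)$ is the linear interpolation of $\binom\xi2/\binom{2K}2$ at $\xi=2K(1-\mu)$. It is positive when $2K(1-\mu)>1$. This proves necessity.

For sufficiency, we achieve the pair $\left(N-\frac N{2K},\frac1{2K}\right)$ and share memory with $(N,0)$. This pair is due to Wan and Caire [6]. We realize it with independent keys by masking the demands as in [11].

Split each file into $2K$ equal pieces $W_{n,k,c}$, with $k\in[K]$ and $c\in\mathbb F_2$. Let the keys be independent and uniform on $\mathbb F_2^N$. User $k$ stores everything except the pieces $W_{n,k,S_k(n)}$, $n\in[N]$. Let $e_d$ be the $d$-th unit vector. The server sends $Q_k=S_k+e_{D_k}$ for every $k$, together with

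$$\bigoplus_{n\in[N]}\ \bigoplus_{k\in[K]}W_{n,k,Q_k(n)+1}.$$

The only term unknown to user $k$ is the missing piece of its own file, so (1) holds. The vectors $Q_l$, $l\ne k$, are uniform and independent of $(\overline D,S_k,\overline W)$, so (2) holds. $\blacksquare$

### D. Proof of Theorem 3

Fix a position $b$ in file $n$ and write $p=p_b$.

*Proof of (6).* Use the standard chain. Since $1-xy\ge(1-x)^y$ for $x,y\in[0,1]$, we have $g_n(y)\ge1/(1+\sum_{m\ne n}y_m)$. By (9), the bound $1-y_n\ge(1-y_n)^2$ and Cauchy–Schwarz,

$$\Pr(b\in A)\ge\frac{(1-p)^2}{1+(N-1)p}.$$

This is convex in $p$, so (8) gives (6).

*Proof of (7).* With correlated keys, many users may store the same bit, which can weaken the standard chain. We construct a chain in which such overlaps waste memory.

**Step 1: the chain.** An *anchor* is a pair $(l,s)$, where $l$ is a uniform user and $s$ is drawn from the law of $S_l$ given $Y$ and $D_l=1$. Draw $\Lambda$ anchors, conditionally independently given $Y$.

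For each file $m$, independently, choose one of the anchors $(l,s)$ uniformly and a user $k\ne l$ uniformly. Let $\overline d$ have $d_l=1$ and all other entries equal to $m$. Draw a key from the law of $S_k$ given $Y$, $S_l=s$ and $\overline D=\overline d$.

By (2) for user $l$, the pair $(Y,s)$ has the law of $(Y,S_l)$ given $\overline D=\overline d$. Thus $Y$ and the two keys have their true joint law under $\overline d$, and we have obtained a candidate for $m$. Order the files by uniform arrival times.

Given $Y$ and the anchors, let $\hat z_m$ be the probability that this candidate stores $b$ while its chosen anchor does not. Put $z_m=\mathbb E[\hat z_m\mid Y]$. Given $Y$, the variable $\hat z_m$ is an average of $\Lambda$ independent variables in $[0,1]$. Hence $\operatorname{Var}(\hat z_m\mid Y)\le z_m/\Lambda$.

Let $o$ be the probability that two uniformly chosen distinct real users both store $b$. Let $y_m$ be the variables of the standard chain, drawn for the same $Y$. Then

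$$z_m\le\mathbb E[y_m\mid Y],\qquad\mathbb Ez_m=p-o,\qquad\mathbb E[Ky_m(Ky_m-1)]=K(K-1)o. \tag{11}$$

The first relation holds because, by (2), the law of $S_k$ given $Y$ and $D_k=m$ does not depend on the other demands.

The probability that some anchor stores $b$ is at most $\Lambda p$. If none does, the conditional probability of $b\in A$ is $(1-\hat z_n)g_n(\hat z)\ge g_n(\hat z)-\hat z_n$. Therefore

$$\Pr(b\in A)\ge\mathbb Eg_n(\hat z)-(\Lambda+1)p. \tag{12}$$

**Step 2: replacing $\hat z$ by $z$.** Fix $x<1$ and let $G(z)=\prod_{m\ne n}(1-xz_m)$. On the unit cube, its second derivative in direction $v$ is

$$G(z)\left[\Big(\sum_{m\ne n}\frac{xv_m}{1-xz_m}\Big)^2-\sum_{m\ne n}\frac{x^2v_m^2}{(1-xz_m)^2}\right]\ge-\frac{\|v\|^2}{1-x}.$$

Apply Taylor's theorem at $z$, take expectations, and integrate over $x\le1-1/N$. This gives

$$\mathbb Eg_n(\hat z)\ge\mathbb Eg_n(z)-\frac1N-\frac{Np\ln N}{2\Lambda}. \tag{13}$$

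**Step 3: an integral inequality.** Let $q=1-x/K$, $j\in\{0,\dots,K\}$ and $\eta=\frac{j(j-1)}{K(K-1)}$. For every nonnegative nonincreasing function $w$ on $[0,1]$, we claim that

$$\int_0^1w(x)\left(1-\frac{xj}K\right)dx\ge\int_0^1w(x)\,q^j(1-\eta+\eta q^K)\,dx. \tag{14}$$

Put $u=q^K$. We have $q^j\le1-xj/K+\eta x^2/2$ and $q^j\ge u$. So the difference of the integrands is at least $\eta w(x)[u(1-u)-x^2/2]$.

Both $u/x$ and $(1-u)/x$ decrease in $x$, the latter because $u$ is convex. The bracket therefore changes sign at most once, from positive to negative. Moreover,

$$\int_0^1u(1-u)\,dx\ge\int_0^1(1-x/2)^2(1-e^{-x})\,dx=\frac1{12}+\frac1{4e}>\frac16.$$

So the bracket has positive integral, and (14) follows from the monotonicity of $w$.

**Step 4: conclusion.** Given $Y$, independently for each $m$, let $j_m=Ky_m$ with probability $z_m/\mathbb E[y_m\mid Y]$, and let $j_m=0$ otherwise. If the denominator vanishes, take $j_m=0$. The $j_m$ are conditionally independent with means $Kz_m$. Since $g_n$ is multilinear,

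$$\mathbb Eg_n(z)=\mathbb Eg_n(j_1/K,\dots,j_N/K).$$

Apply (14) to one factor at a time. This gives $\mathbb Eg_n(z)\ge\mathbb E\psi(\xi)$, where $\xi=\sum_{m\ne n}(j_m+K\chi_m)$. Here, given the $j_m$, the $\chi_m$ are independent Bernoulli variables with means $\frac{j_m(j_m-1)}{K(K-1)}$.

By (11), $\mathbb E\xi\le(N-1)[K(p-o)+Ko]\le KNp$. Jensen's inequality and (5) now yield

$$\mathbb Eg_n(z)\ge\psi(KNp)\ge R_V(Np)/N.$$

Combine this with (12) and (13), and choose $\Lambda=\lceil\sqrt{(N\ln N)/2}\,\rceil$. We obtain

$$N\Pr(b\in A)\ge R_V(Np)-1-Np\left(2+\sqrt{2N\ln N}\right).$$

Now (8) gives (7).

*Proof of the limit.* By (5) and (6), $R_{\rm unc}/R_V\ge(1-\mu)M/(M+1)$. This settles the range $M\ge N^{1/5}$. For $M<N^{1/5}$, (4) and (6) give $R_V=\Omega(N^{4/5})$, while the loss in (7) is $O(N^{7/10}\sqrt{\ln N})$. Neither estimate depends on $K$. $\blacksquare$

### E. Proof of Theorem 4

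Let $c_nF$ be the expected length of $C_{k,n}(S_k,W_n)$ for a uniform user $k$. Then $\sum_nc_n\le M$.

Use the standard chain, and suppose that file $n$ is in position $i$. If $ic_n<1$, reveal the strings that the first $i$ candidates store about $W_n$. Otherwise reveal $W_n$ itself. As in Lemma 1, the revealed data, $\mathcal C$ and $X$ determine the library. The position of each file is uniform and independent of the candidates. Hence

$$R+o(1)\ge\frac1N\sum_{n=1}^N\sum_{i=1}^N(1-ic_n)^+\ge\sum_{i=1}^N(1-i\mu)^+.$$

We compare this sum with (5) by the elementary estimates familiar from the factor-2 converse of [4].

*Case 1: $M\le1$.* The sum equals $N-(N+1)M/2$. This is at least $N(1-\mu)/2\ge R_V(M)/2$. For $M\le1/K$ it equals $R_V(M)$, by (3).

*Case 2: $M>1$.* With $s=\lfloor1/\mu\rfloor$, the sum equals

$$\frac{1-\mu}{2\mu}+\frac{(1-s\mu)((s+1)\mu-1)}{2\mu}\ge\frac{1-\mu}{2\mu}\ge\frac{R_V(M)}2.\qquad\blacksquare$$

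## V. Discussion and comparison

1. **Non-private converses.** For $N=K$ and $M=1$, the best non-private rate under uncoded placement is $(N-1)/2$ [2], [3]. By Theorem 3, the best rate under (2) is $(1-1/e+o(1))N$. Thus a gap of order $N$ between Kamath's scheme and the non-private converse is a real cost of privacy under uncoded placement.

2. **Coded placement.** Without privacy, coded placement gains only a constant factor [4]. Under (2), Corollary 2 shows an unbounded gain. It cannot be obtained by encoding the files separately, as in the MDS-based scheme of [6].

3. **The size of the gap.** The additive term in Theorem 1 cannot be removed. At $M=N-N/(2K)$, Theorem 2 gives $R_{\rm ind}=1/(2K)$, whereas $R_V\to1/(2K-1)$ as $N\to\infty$. Therefore
$$\frac1{2K(2K-1)}\le\sup_{N,M}\left(R_V-R_{\rm ind}\right)\le\frac6{K-1}.$$
We do not know the true order in $K$, or whether Theorem 1 extends to correlated keys.

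4. **The privacy condition.** Our converses assume (2). If $\overline W$ is deleted from (2), rate $K$ is achievable at $M=0$ for $N>K$ [7], [8], so the bounds fail in general. They remain valid for the schemes described in Remark 1. Under the weaker condition, with unrestricted placement and $N,K\ge3$, Xu et al. [10] show that the cut-set bound is attained exactly up to rate $1/(K+\frac1{N-1})$. Theorem 2 shows that the corresponding rate is $1/(2K)$ for schemes with the properties of [5].

## Appendix: Proof of Lemma 2

Put $h=1-p$. In this appendix $M$ stands for $Np$. The cases $p=0$ and $p=1$ are immediate. We will use $\operatorname{Var}(y_m)\le ph/K$.

### Region I: $3/10\le p<1$

Condition on the position $i$ of file $N$ in the random order. This writes $N(1-y_N)g_N(y)$ as a sum over $i\in[N]$ of averages of products of $i$ factors $1-y_m$.

Write the factors of one product as $h(1+u_l)$, where $u_l\ge-1$. Let $U^+$ and $U^-$ be the sums of the positive and negative parts of the $u_l$. Then

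$$\prod_l(1+u_l)\ge(1+U^+)(1-U^-)\ge1+\sum_lu_l-\frac i4\sum_lu_l^2.$$

The expected product is thus at least $h^i-i^2ph^{i-1}/(4K)$. For $i=1$ it equals $h$. By (5), the total loss relative to $R_V(M)$ is at most

$$\frac p{4K}\sum_{i\ge2}i^2h^{i-1}=\frac{h(2+p+p^2)}{4Kp^2}\le\frac{7h}K.$$

Since $h\le0.7$, this proves the lemma in Region I.

### Region II: $0<p<3/10$

Here $9h>6$, so we must bound the loss by $6/(K-1)$. Write $KM=j+\theta$, with $j$ an integer and $0\le\theta<1$. Define

$$\Gamma(x)=e^{Mx}\left(1-\frac xK\right)^j\left(1-\frac{\theta x}K\right)\le1,\qquad\Phi=Nh\int_0^1(1-xp)^{N-1}\Gamma(x)\,dx.$$

We show that

$$N\,\mathbb E[(1-y_N)g_N(y)]\ge\Phi-\frac{5.17}{K-1},\qquad\Phi\ge R_V(M)-\frac{0.74}{K-1}. \tag{15}$$

Together these imply the lemma.

**Step 1: a scalar inequality.** For $r\ge0$, $\tau\ge0$ and $t\le\tau$,

$$re^t\ge r+t-\left(\tfrac12+\tau\right)(r-1)^2. \tag{16}$$

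If $r\ge1$, use $re^t-t\ge1+\ln r\ge r-(r-1)^2/2$. If $r\le1$ and $t\le0$, use $re^t\ge r+rt\ge r+t$. If $r\le1$ and $t>0$, put $v=1-r$. Then $e^t\ge1+t+t^2/2$ gives

$$re^t-r-t+\left(\tfrac12+t\right)v^2\ge\tfrac r2(t-v)^2+\tfrac12v^3\ge0.$$

**Step 2: the integrand.** Fix $x\in(0,1)$ and set

$$\lambda=-\ln(1-x/K),\qquad\varepsilon=e^\lambda-1\le\frac x{K-1},\qquad\varphi=K\lambda-x,$$

$$L=\sum_{m<N}\ln(1-xy_m),\qquad T=-\mathbb EL,\qquad C=-L-\lambda K\sum_{m<N}y_m.$$

Each $Ky_m$ is an integer, so Bernoulli's inequality gives $C\ge0$. By Jensen's inequality,

$$T\ge(N-1)px,\qquad he^{-T}\le h(1-xp)^{N-1}\le e^{-Mx}. \tag{17}$$

With $r=(1-y_N)/h$ and $t=L+T\le T$, the integrand is $(1-y_N)e^L=he^{-T}re^t$.

To exploit the integrality of $J=K\sum_{m\le N}y_m$, we use two tangents to the exponential. Let $s_0=\lambda\theta$, $s_1=-\lambda(1-\theta)$ and

$$\Xi(v)=\max_{s\in\{s_0,s_1\}}e^s(1+v-s).$$

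This function is convex, with slopes in $[1-\varepsilon,1+\varepsilon]$. Put $c=\frac12+\ln2$. Since $|s|\le\lambda\le\ln2$, we may apply (16) to $t-s$ with $\tau=T+\ln2$. We obtain

$$re^t\ge\Xi\left(t+r-1-(c+T)(r-1)^2\right).$$

Now $t+r-1=\lambda(KM-J)+V$, where

$$V=-(C-\mathbb EC)+(\lambda K-1/h)(y_N-p).$$

We have $\mathbb EV=0$. Also $|\lambda K-1/h|\le1/h$, because $0\le\lambda K\le2\ln2$, and $\mathbb E|y_N-p|\le2ph$. Hence $\mathbb E|V|\le2(\mathbb EC+p)$.

The integer $J$ has mean $j+\theta$. By convexity,

$$\mathbb E\,\Xi(\lambda(KM-J))\ge(1-\theta)e^{s_0}+\theta e^{s_1}=e^{M\varphi}\Gamma(x).$$

The bounds on the slopes of $\Xi$ therefore give

$$\mathbb E[re^t]\ge e^{M\varphi}\Gamma(x)-\varepsilon\,\mathbb E|V|-(1+\varepsilon)(c+T)\frac p{Kh}.$$

Using (17) and $(1+\varepsilon)/K\le1/(K-1)$, we conclude that

$$\mathbb E[(1-y_N)e^L]\ge he^{M\varphi-T}\Gamma(x)-\frac{2xe^{-Mx}(p+\mathbb EC)+p(c+T)e^{-T}}{K-1}. \tag{18}$$

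**Step 3: moments.** Let $\Delta_\nu$ be the number of distinct values among $\nu$ independent uniform draws from $[K]$. Expanding $y_m^\nu$ and applying Maclaurin's inequality to $p_1,\dots,p_K$ gives $\mathbb Ey_m^\nu\le\mathbb Ep^{\Delta_\nu}$. Also,

$$\Pr(\Delta_\nu=1)=K^{1-\nu},\qquad T=(N-1)\sum_{\nu\ge1}\frac{x^\nu}\nu\mathbb Ey_1^\nu,\qquad K\lambda=\sum_{\nu\ge1}\frac{x^\nu}\nu K^{1-\nu}.$$

Bounding $p^{\Delta_\nu}$ by $p^2$ when $\Delta_\nu\ge2$ yields

$$\mathbb EC\le Np^2\sum_{\nu\ge2}\frac{x^\nu}\nu. \tag{19}$$

We need a finer estimate for $T$. If $\Delta_\nu\le d$ and $\Delta_\nu<\nu$, then two of the first $\min\{d+1,\nu\}$ draws coincide. This has probability at most $\binom{d+1}2/K$. Since $p^\Delta=h\sum_{d\ge\Delta}p^d$,

$$\mathbb E\left[p^{\Delta_\nu}\mathbf 1\{2\le\Delta_\nu<\nu\}\right]\le\frac hK\sum_{d\ge2}\binom{d+1}2p^d=\frac{p^2}K\left(1+\frac1h+\frac1{h^2}\right)\le\frac{4.5p^2}K.$$

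The left side vanishes for $\nu\le2$. With $\rho(x)=\sum_{\nu\ge3}x^\nu/\nu$, it follows that

$$T\le-(N-1)\ln(1-xp)+M\varphi+\frac{4.5Np^2}K\rho(x).$$

By (17) and $\Gamma\le1$,

$$he^{M\varphi-T}\Gamma(x)\ge h(1-xp)^{N-1}\Gamma(x)-\frac{4.5Np^2}{K-1}e^{-Mx}\rho(x). \tag{20}$$

**Step 4: the first inequality in (15).** Substitute (19) and (20) into (18), multiply by $N$, and integrate. The main term is $\Phi$. There are three error terms, each divided by $K-1$.

Using $Mxe^{-Mx}\le1/e$ and $M^2x^2e^{-Mx}\le4/e^2$, the first two are

$$2\int_0^1e^{-Mx}\Big(Mx+M^2x\sum_{\nu\ge2}\frac{x^\nu}\nu\Big)dx\le\frac2e+\frac8{e^2}\left(\frac{\pi^2}6-1\right)<1.44,$$

$$4.5\int_0^1M^2e^{-Mx}\rho(x)\,dx\le\frac{18}{e^2}\sum_{\nu\ge3}\frac1{\nu(\nu-1)}=\frac9{e^2}<1.22.$$

Since $c>1$, the function $(c+T)e^{-T}$ decreases in $T$. By (17), the third error term is

$$M\int_0^1(c+T)e^{-T}dx\le\min\left\{cM,\ \frac{(c+1)N}{N-1}\right\}<2.51.$$

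For the last inequality, use the first entry when $N\le7$, where $M<2.1$, and the second when $N\ge8$. The three bounds sum to $5.17$.

**Step 5: the second inequality in (15).** Expand $(1-xp)^{N-1}=(xh+1-x)^{N-1}$. This gives

$$\Phi=\sum_{i=1}^Nh^i\,\mathbb E\Gamma(x_i),\qquad x_i\sim\operatorname{Beta}(i,N+1-i).$$

On the other side, put $\zeta_l=1/(NK-l)$ for $0\le l<j$, and $\zeta_j=\theta/(NK-j)$. By (3),

$$R_V(M)=\sum_{i=1}^N\prod_{l=0}^j(1-i\zeta_l),\qquad h=\prod_{l=0}^j(1-\zeta_l).$$

Here $i\zeta_l<1$, because $NK-j>0.7NK>N$.

Let $\omega(v)=-\ln(1-v)-v$ and $\gamma(x)=-\ln\Gamma(x)=j\,\omega(x/K)+\omega(\theta x/K)$. Since $i^\nu-i\ge(i-1)^\nu$ for $\nu\ge2$,

$$\ln\frac{1-i\zeta}{(1-\zeta)^i}=-\sum_{\nu\ge2}\frac{(i^\nu-i)\zeta^\nu}\nu\le-\omega((i-1)\zeta).$$

We have $\zeta_l\ge1/(NK)$ for $l<j$, and $\zeta_j\ge\theta/(NK)$. With $a_i=(i-1)/N$, we obtain

$$R_V(M)\le\sum_{i=1}^Nh^i\,\Gamma(a_i). \tag{21}$$

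On $[0,1]$, direct differentiation gives $0\le\gamma'(x)\le Mx/(K-1)$ and $\gamma''(x)\le2M/(K-1)$. Moreover, $0\le\mathbb Ex_i-a_i\le1/N$ and $\operatorname{Var}(x_i)\le i/N^2$. By Taylor's theorem,

$$\mathbb E\gamma(x_i)-\gamma(a_i)\le\frac M{K-1}\left(\frac{i-1}{N^2}+\frac{i+1}{N^2}\right)=\frac{2pi}{N(K-1)}.$$

Jensen's inequality and $\Gamma\le1$ then give

$$\mathbb E\Gamma(x_i)\ge\Gamma(a_i)-\frac{2pi}{N(K-1)}.$$

Finally, $p\,i\,h^i\le1/e$ for every $i$. Summing and using (21), we get $\Phi\ge R_V(M)-\frac2{e(K-1)}$. This proves (15) and the lemma. $\blacksquare$

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, pp. 2856–2867, 2014.

[2] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. IEEE Information Theory Workshop*, 2016, pp. 161–165.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, pp. 1281–1296, 2018.

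[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, pp. 647–663, 2019.

[5] S. Kamath, "Demand private coded caching," arXiv:1909.03324, 2019.

[6] K. Wan and G. Caire, "On coded caching with private demands," arXiv:1908.10821, 2019.

[7] S. Kamath, J. Ravi, and B. K. Dey, "Demand-private coded caching and the exact trade-off for N=K=2," arXiv:1911.06995, 2019.

[8] C. Gurjarpadhye, J. Ravi, S. Kamath, B. K. Dey, and N. Karamchandani, "Fundamental limits of demand-private coded caching," arXiv:2101.07127, 2021.

[9] Q. Lu, N. Liu, W. Kang, and C. Li, "Demand private coded caching: Small cache size," arXiv:2504.18242, 2025.

[10] Y. Xu, D. Cao, X. Chen, and Y. Xu, "Demand-private coded caching in the large-cache regime," arXiv:2612.34606, 2026.

[11] Q. Yan and D. Tuninetti, "Fundamental limits of caching for demand privacy against colluding users," arXiv:2008.03642, 2020.

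[12] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On the fundamental limits of device-to-device private caching under uncoded cache placement and user collusion," arXiv:1912.09985, 2019.

[13] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, "Private information retrieval with side information," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020.
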